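# Limits of graphon-based sensitivity analysis of SIS epidemics on directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vizuete, Frasca and Garin approximate the stability threshold and the noise index of an SIS epidemic on an undirected network by means of graphon eigenvalues. We determine how far their two bounds extend when symmetry is dropped. Fix $\ell\in(0,1/2]$ and let $m=\lfloor 1/\ell\rfloor$. Over piecewise Lipschitz directed graphons with spectral radius at least $\ell$, the worst-case error of the graphon threshold on $N$ nodes has order $N^{-1/m}$. For $m\ge3$, the best prediction that uses the whole graphon has worst-case error of order $N^{-2/m}$. For networks with spectral radius at most $\ell N$, at relative distance $\varepsilon$ from the corresponding threshold, the network contributes $O(\varepsilon^{1-2m}/N)$ to the noise index. We find the optimal constant when $\varepsilon\to0$ and $N\varepsilon\to\infty$. As a consequence, the two undirected bounds, written with the spectral radius, hold uniformly for large $N$ if and only if $\ell>1/3$. The noise bound follows from a sharp inequality for the number of walks of any length in a directed graph of given order and spectral radius.

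## 1. Introduction

The contact network of a large population is rarely known link by link. Graphons offer a coarser description, and they are useful when the quantities of interest can be recovered from them with a guaranteed error.

For the deterministic Susceptible-Infected-Susceptible (SIS) model, Vizuete, Frasca and Garin [1] obtained two such guarantees from the sampling estimates of [2]. One certifies stability with a margin of order $\sqrt{\log N/N}$. The other approximates a noise index by a sum over graphon eigenvalues. Both are uniform: the bounds involve the graphon only through its largest eigenvalue and its regularity constants. Both assume undirected graphs, as do the finer eigenvalue asymptotics of [3], [4].

Transmission between sub-populations need not be reciprocal, and it is well known that non-normal systems can amplify noise and have sensitive eigenvalues [5], [6]. For directed graphons, spectra converge along convergent graph sequences [7], and outlying eigenvalues have been studied when the expected adjacency matrix has finite rank [8]. General Hilbert–Schmidt perturbation theory bounds the effect of a perturbation of size $\eta$ by $O(1/\sqrt{\log(1/\eta)})$ [9]. These results do not identify the worst case among networks with a given threshold.

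The purpose of this work is to find that worst case. It is governed by the number $m$ of near-critical communities that fit into the population.

- Theorem 1 bounds the number of walks of every length in terms of the order and the spectral radius. For integer spectral radius, a chain of cliques with loops attains all these bounds at once.
- Theorem 2 gives the optimal concentration rate $N^{-2/m}$ for the normalized spectral radius. It assumes independent arcs, an expected adjacency matrix with spectral radius at least $\ell N$, and $m\ge3$. It needs no rank, regularity or spectral gap assumption.
- Theorems 3 and 4 give the optimal order of the stability margin and the optimal near-threshold bound on the noise index.
- Theorem 5 deduces that the bounds of [1] extend precisely when $\ell>1/3$.

Our lower bounds concern uniform guarantees: in the examples, the graphon or the distance to the threshold depends on $N$. They do not contradict [1], and they do not address the optimality of its rates for undirected graphs.

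For walks of length one, Theorem 1 is a weighted form of the minimum spectral radius problem of Brualdi and Solheid [10]. Reductions to staircase matrices go back to Schwarz [11], and identity (4) below is a case of the Carlitz–Scoville–Vaughan formula [12]. The idea of controlling a random spectral radius through an orthogonal expansion of $\det(I-sA)$ comes from [13], [14].

Section 2 develops the results on directed graphons and Section 3 applies them to epidemics. Section 4 gives a numerical example and Section 5 concludes.

## 2. Directed Graphons

### 2.1 Basic Notions and Examples

Let $\mathcal M_N$ be the set of $N\times N$ matrices with entries in $[0,1]$, and let $\mathcal M_N^0$ be the subset with zero diagonal. We write $\rho$ for the spectral radius, $\mathbf 1$ for the all-ones vector, and $\|A\|_1=\sum_{i,j}|a_{ij}|$. If $A\ge0$ and $\lambda>\rho(A)$, then $v=(\lambda I-A)^{-1}\mathbf 1$ satisfies
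$$v>0,\qquad Av\le\lambda v. \tag{1}$$
Conversely, (1) implies $\rho(A)\le\lambda$.

A *directed graphon* is a measurable function $W:[0,1]^2\to[0,1]$. Its integral operator on $L^2[0,1]$ is $T_W$. A matrix $A\in\mathcal M_N$ defines a step graphon $W_A$ on the uniform grid, with $\rho(T_{W_A})=\rho(A)/N$. Every $W$ is an $L^2$ limit of such graphons with $A\in\mathcal M_N^0$, and the spectral radius is norm-continuous on compact operators [15]. We use these two facts to pass from matrices to graphons.

We call $W$ *piecewise Lipschitz* if $[0,1]$ splits into $K+1$ intervals such that $|W(x,y)-W(x',y')|\le L(|x-x'|+|y-y'|)$ on each product of two intervals. The intervals are closed on the left, and the last one contains $1$. A *block model* is the case $L=0$.

**Definition 1 (Sampled graph).** A graph sampled from $W$ has adjacency matrix $A$ with $a_{ii}=0$ and independent Bernoulli entries $a_{ij}$ of mean $W(i/N,j/N)$ for $i\ne j$. We set $P=\mathbb E A$.

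Throughout the paper,
$$\ell\in(0,1/2],\qquad 1/\ell=m+\theta,\qquad m\in\mathbb N,\quad \theta\in[0,1).$$
Positive constants $c,C$ depend only on $\ell$ and may change between lines. The number $\ell'=\frac12(\ell+\frac1{m+1})$ is smaller than $\ell$ and has the same $m$.

**Definition 2 (Chain).** Split $[0,1]$ into consecutive intervals of lengths $\ell,\theta\ell,\ell,\dots,\ell$, of which $m$ have length $\ell$. Set $W^*(x,y)=0$ if the interval of $y$ comes after that of $x$, and $W^*(x,y)=1$ otherwise.

The nonzero eigenvalues of $T_{W^*}$ are the nonzero interval lengths, so $\rho(T_{W^*})=\ell$.

### 2.2 Walks and Norms

For real $N,\lambda>0$ and $q=\lfloor N/\lambda\rfloor$, define $h_k(N,\lambda)$ by
$$H(z)=\sum_{k\ge0}h_k(N,\lambda)z^k=\frac1{(1-\lambda z)^q\,\bigl(1-(N-q\lambda)z\bigr)}.$$
Then $H(z)=\exp\sum_{k\ge1}\pi_kz^k/k$, where by convexity
$$\pi_k=q\lambda^k+(N-q\lambda)^k=\max\Bigl\{\sum_i\mu_i^k:\ 0\le\mu_i\le\lambda,\ \sum_i\mu_i\le N\Bigr\}. \tag{2}$$
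Hence $h_k$ is continuous, nondecreasing in both arguments, and homogeneous of degree $k$.

**Theorem 1 (Number of walks).** *Let $A\in\mathcal M_N$ and $\lambda>0$ with $\rho(A)\le\lambda$. Then*
$$\mathbf 1^TA^k\mathbf 1\le h_{k+1}(N,\lambda)\quad(k\ge0),\qquad (A^k)_{ij}\le h_{k-1}(N,\lambda)\quad(k\ge1). \tag{3}$$
*If $\lambda\le N$ is an integer, the first bound is attained for all $k$ by the block lower triangular matrix of ones with diagonal blocks of sizes $\lambda,\dots,\lambda,N-q\lambda$.*

*Proof.* The second bound follows from the first, because $a_{ij}\le1$ and $(A^k)_{ij}\le\mathbf 1^TA^{k-2}\mathbf 1$ for $k\ge2$. By continuity we may assume $\lambda>\rho(A)$. Take $v$ as in (1), relabel so that $v_1\le\dots\le v_N$, and put $\chi=v_N/v_1$.

*Step 1: reduction to a staircase.* For $t\ge0$, let $b(t)\in[0,1]^N$ be the vector of the form $(1,\dots,1,*,0,\dots,0)$ with $b(t)^Tv=\min(t,\mathbf 1^Tv)$. Let $B$ have rows $b(\lambda v_i)^T$.

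Call $x\ge0$ *admissible* if $x_i/v_i$ is nonincreasing in $i$. For such $x$, the function $g(t)=b(t)^Tx$ has successive slopes $x_1/v_1\ge\dots\ge x_N/v_N\ge0$. Thus it is concave with $g(0)=0$. By the greedy rule for the fractional knapsack problem,
$$g(t)=\max\{a^Tx:\ a\in[0,1]^N,\ a^Tv\le t\}.$$
Therefore $(Ax)_i\le g(\lambda v_i)=(Bx)_i$. Moreover, $Bx$ is admissible because $g(t)/t$ is nonincreasing. Since $\mathbf 1$ is admissible, induction gives $A^k\mathbf 1\le B^k\mathbf 1$.

*Step 2: rounding.* Let $t_i$ be the number of nonzero entries in row $i$ of $B$, so $t_1\le\dots\le t_N$. Define zero-one matrices by $B'_{ij}=1$ iff $j\le t_i$, and $S_{ij}=1$ iff $j\le\max(t_i,i)$. Then $B\le B'\le S$. Also $(B'v)_i\le\lambda v_i+v_N$, so $\rho(B')\le\lambda+\chi$.

If $t_i<i$, rows $1,\dots,i-1$ of $S$ vanish beyond column $i-1$, and row $i$ vanishes beyond column $i$. So $S$ is block lower triangular, with a diagonal block $(1)$ for each such $i$. Its other diagonal blocks are principal submatrices of $B'$. As $\chi\ge1$, we get $\rho(S)\le\lambda+\chi$.

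*Step 3: counting.* All minors of the lower triangular matrix of ones are nonnegative. The same holds for $S$, whose rows are rows of that matrix taken in nondecreasing order. A matrix whose minors are all nonnegative has real nonnegative eigenvalues [16]. Thus the eigenvalues $\mu_i$ of $S$ lie in $[0,\lambda+\chi]$ and sum to $\operatorname{tr}S=N$.

Since $\mathbf 1\mathbf 1^T-S$ is strictly upper triangular, $\det(I-zS+z\mathbf 1\mathbf 1^T)=1$. The matrix determinant lemma gives
$$1+\sum_{k\ge0}z^{k+1}\,\mathbf 1^TS^k\mathbf 1=\prod_i\frac1{1-\mu_iz}=\exp\sum_{k\ge1}\frac{z^k}k\sum_i\mu_i^k. \tag{4}$$
By (2), $\mathbf 1^TA^k\mathbf 1\le\mathbf 1^TS^k\mathbf 1\le h_{k+1}(N,\lambda+\chi)$.

*Step 4: removal of $\chi$.* Replace each entry of $A$ by a constant $n\times n$ block, and repeat each entry of $v$ $n$ times. This multiplies $N$ and $\lambda$ by $n$, multiplies $\mathbf 1^TA^k\mathbf 1$ by $n^{k+1}$, and preserves $\chi$. Homogeneity gives $\mathbf 1^TA^k\mathbf 1\le h_{k+1}(N,\lambda+\chi/n)$. Let $n\to\infty$.

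The equality case follows from (4), since the nonzero eigenvalues of the stated matrix are its block sizes. ∎

The stability proof in [1] uses $|\rho(T_U)-\rho(T_W)|\le\|T_U-T_W\|$, which holds for symmetric graphons. Theorem 1 gives its asymptotically sharp replacement.

**Proposition 1.** *If two directed graphons satisfy $\|T_U-T_W\|\le\eta$ in operator norm, then*
$$|\rho(T_U)-\rho(T_W)|\le\frac{1+o(1)}{\log(1/\eta)}\qquad(\eta\to0),$$
*uniformly in $U$ and $W$. The constant $1$ is optimal.*

*Proof.* Let $A,B\in\mathcal M_N$ with $\|A-B\|\le\eta N$ and $\mu:=\rho(B)=\rho(A)+dN$, where $d>0$. By (3) and $\pi_k\le N\lambda^{k-1}$, with $\lambda\downarrow\rho(A)$, the entries of $(\mu I-A)^{-1}-I/\mu$ lie in $[0,\mu^{-2}e^{1/d}]$. Since $\mu$ is an eigenvalue of $B$,
$$1\le\eta N\|(\mu I-A)^{-1}\|\le2\eta\,d^{-2}e^{1/d}.$$
This inequality passes to graphons and gives the bound.

For optimality, let $W$ be the indicator of $\{y<x\}$, so that $\rho(T_W)=0$, and let $U=W+\eta(1-W)$. Then $x\mapsto\eta^{-x}$ is an eigenfunction of $T_U$ with eigenvalue $(1-\eta)/\log(1/\eta)$. ∎

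### 2.3 Determinants

Polynomial rates become available when the spectral radius is bounded below. Write $D_A(s)=\det(I-sA)$. For $A\ge0$ and $s\rho(A)<1$,
$$-\log D_A(s)=\sum_{k\ge1}\frac{s^k}k\operatorname{tr}A^k,\qquad \tau_A(s):=-s\frac{d}{ds}\log D_A(s)=\sum_{k\ge1}s^k\operatorname{tr}A^k. \tag{5}$$
The spectral radius of a nonnegative matrix is an eigenvalue and varies continuously. This gives a *continuation principle*: if $D_B(s)>0$ along a continuous path of nonnegative matrices $B$, and $s\rho(B)<1$ initially, then $s\rho(B)<1$ throughout.

**Lemma 1.** *Let $A\in\mathcal M_N$, $0<sN\le1/\ell$ and $\varepsilon=1-s\rho(A)>0$. Then*
$$\frac1\varepsilon-C\le\tau_A(s)\le\frac1{\ell\varepsilon},\qquad D_A(s)\ge c\,\varepsilon^m.$$

*Proof.* Take $v,\lambda$ as in (1). Along a closed walk, the ratios of consecutive values of $v$ have product one, so their mean is at least one. By cyclic symmetry,
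$$\operatorname{tr}A^k\le\sum_{i,j}(A^{k-1})_{ij}\,a_{ji}\frac{v_j}{v_i}\le N\lambda^{k-1}.$$
Letting $\lambda\downarrow\rho(A)$ and summing proves the upper bound on $\tau_A$.

Let $\zeta_i$ be the eigenvalues of $sA$. We have $0\le\sum\zeta_i\le1/\ell$, and Schur's inequality gives $\sum|\zeta_i|^2\le\ell^{-2}$. For $|\zeta|<1$, the real part of
$$\frac{\zeta^2}{1-\zeta}=\frac1{1-\zeta}-1-\zeta$$
is at least $\operatorname{Re}\frac1{1-\zeta}-2\ge-\frac32$. Treating $|\zeta|\le\frac12$ separately shows that it is also at least $-6|\zeta|^2$. Since $\tau_A(s)=\sum\zeta_i+\sum\zeta_i^2/(1-\zeta_i)$, every index set $X$ satisfies
$$\tau_A(s)\ge\sum_{i\in X}\Bigl(\operatorname{Re}\frac1{1-\zeta_i}-2\Bigr)-6\ell^{-2}. \tag{6}$$
Taking only the Perron eigenvalue proves the lower bound on $\tau_A$.

Suppose that $m+1$ eigenvalues satisfy $|1-\zeta_i|\le t^2$, where $t\le1/2$. For these, $1-(1-t)\zeta_i=t(1+u_i)$ with $|u_i|\le t$. Applying (6) and the upper bound at $(1-t)s$ yields
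$$(m+1)(1/t-4)-6\ell^{-2}\le(m+\theta)/t.$$
This is false for a small $t$ depending only on $\ell$, which we fix. Thus at most $m$ eigenvalues lie within $t^2$ of $1$.

Each of them has $|(1-\zeta_i)e^{\zeta_i}|\ge\varepsilon/e$. All the others have $|(1-\zeta_i)e^{\zeta_i}|\ge e^{-C|\zeta_i|^2}$, by Taylor expansion at zero and compactness. The last claim follows from $0<D_A(s)=e^{-\sum\zeta_i}\prod(1-\zeta_i)e^{\zeta_i}$. ∎

**Lemma 2.** *Let $A$ have entries in $[0,2]$ and let $0<sN\le1/\ell$. Delete rows $X$ and columns $Y$ from $I-sA$, where $|X|=|Y|$ and $|X\setminus Y|=p$. The resulting minor has absolute value at most $C(C\sqrt p/N)^p$, with $0^0=1$. If $A$ and $B$ have zero diagonal and entries in $[0,2]$, then*
$$|D_A(s)-D_B(s)|\le C\|A-B\|_1/N^2. \tag{7}$$

*Proof.* Exactly $p$ remaining rows and $p$ remaining columns have lost their diagonal entry. Multiply those columns by $\sqrt{N/p}$. Those rows then have squared norm at most $8s^2N$, and the other rows at most $1+8s^2N$. Hadamard's inequality bounds the original minor by $(p/N)^{p/2}(8s^2N)^{p/2}e^{4s^2N^2}$.

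The case $p=1$ gives $|\partial D_A/\partial a_{ij}|\le C/N^2$ for $i\ne j$, which implies (7). ∎

**Lemma 3.** *If $\max(\rho(T_U),\rho(T_W))\ge\ell$, then $|\rho(T_U)-\rho(T_W)|\le C\|U-W\|_{L^1}^{1/m}$.*

*Proof.* By approximation, it suffices to consider $A,B\in\mathcal M_N^0$ with $\rho(B)\ge\ell'N$ and $\rho(B)>\rho(A)$. At $s=1/\rho(B)$ we have $D_B(s)=0$. Lemma 1 and (7), used with $\ell'$, give
$$c\bigl(1-\rho(A)/\rho(B)\bigr)^m\le C\|A-B\|_1/N^2.$$
We conclude using $\rho(B)\le N$. ∎

### 2.4 Sampling and Approximation

By (7), sampling moves the determinant by $O(1/N)$ in mean square, which only gives the rate $N^{-1/m}$. The next lemma shows that the determinant fluctuates much less when it is small.

**Lemma 4.** *Assume $m\ge3$. Let $A$ have independent Bernoulli entries with mean $P\in\mathcal M_N^0$. Let $0<sN\le1/\ell$, $\varepsilon=1-s\rho(P)>0$ and $\xi=N^{-2}\varepsilon^{-m}\le1$. Then $\operatorname{Var}D_A(s)\le C\xi D_P(s)^2$.*

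*Proof.* Put $D=D_P(s)$, $\tau=\tau_P(s)$, $R=(I-sP)^{-1}\ge0$, and $g_{ij}=sR_{ji}$ for $i\ne j$. By Cramer's rule and Lemmas 1 and 2,
$$DR_{ji}\le\frac CN,\qquad \frac1{N^2D}\le C\xi,\qquad g_{ij}\le C\xi,\qquad \sum_{i\ne j}p_{ij}g_{ij}=\tau\le\frac C\varepsilon. \tag{8}$$

*Step 1: influential arcs are rare.* We claim that
$$\sum_{i\ne j}p_{ij}g_{ij}^2\le C\xi. \tag{9}$$
For $t>0$, let $E=\{(i,j):g_{ij}>t\}$, and set
$$Q(t)=\sum_Ep_{ij}g_{ij},\qquad \mu=N^{-2}\sum_Ep_{ij}\le\frac{Q(t)}{tN^2},\qquad \gamma=C_0\mu^{1/m}.$$
Let $P_u$ be $P$ with its entries in $E$ multiplied by $1+u$, where $0\le u\le1$.

Suppose first that $\gamma\le1$, and put $s'=se^{-\gamma}$. Lemma 1 gives $D_P(s')\ge c(\gamma/2)^m$. For a large enough constant $C_0$, (7) and (5) then give
$$D_{P_u}(s')\ge D_P(s')-C\mu\ge D_P(s')/2\ge D/2.$$
By continuation, $s'\rho(P_1)<1$.

Expand (5) as $-\log D=\sum_\omega w(\omega)$, a sum of nonnegative weights over closed walks. Let $|\omega|$ be the length of $\omega$ and $n(\omega)$ its number of steps in $E$. Differentiation gives $\sum w(\omega)|\omega|=\tau$ and $\sum w(\omega)n(\omega)=Q(t)$. Using $e^y-1\ge y$,
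$$\log2\ge\log\frac D{D_{P_1}(s')}=\sum_\omega w(\omega)\bigl(2^{n(\omega)}e^{-\gamma|\omega|}-1\bigr)\ge Q(t)\log2-\gamma\tau.$$
Hence $Q(t)\le1+C\gamma/\varepsilon$. This also holds when $\gamma>1$, since $Q(t)\le\tau$.

Substituting the bound on $\mu$ gives $Q(t)\le1+C(\xi Q(t)/t)^{1/m}$, and so
$$Q(t)\le2+C(\xi/t)^{1/(m-1)}.$$
The left side of (9) equals $\int_0^{C\xi}Q(t)\,dt$. Since $m\ge3$, this integral is $O(\xi)$.

*Step 2: orthogonal expansion.* By multilinearity,
$$D_A(s)=\sum_F\pm s^{|F|}\Delta_F\prod_{(i,j)\in F}(a_{ij}-p_{ij}).$$
Here $F$ ranges over sets of off-diagonal positions in distinct rows and distinct columns, and $\Delta_F$ is the minor of $I-sP$ with those rows and columns deleted. Each $F$ is a node-disjoint union of directed paths and cycles. The products are orthogonal, so
$$\operatorname{Var}D_A(s)\le\sum_{F\ne\emptyset}s^{2|F|}\Delta_F^2\prod_{(i,j)\in F}p_{ij}.$$
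We split this sum into four parts.

*Single arcs.* These contribute $D^2\sum p_{ij}g_{ij}^2\le C\xi D^2$.

*Single cycles of length two or three.* The minor is $D_{P'}(s)$, where $P'$ is $P$ with at most three rows and columns set to zero. By (7), $|\Delta_F|\le D+C/N$. The contribution is at most $C(D^2N^{-2}+N^{-4})$.

*Paths $F=\{(i,j),(j,k)\}$.* The minor that deletes row $i$ and column $k$ has absolute value $DR_{ki}$. Expand it along row $j$. The diagonal entry gives $\pm\Delta_F$. By Lemma 2, column $i$ gives $O(N^{-2})$ and each other column gives $O(N^{-3})$. With (8), this yields $\Delta_F^2\le CDR_{ki}/N+CN^{-4}$. Since $\operatorname{tr}(s^2P^2R)\le\tau$, the contribution is at most $CD/(N^3\varepsilon)+CN^{-5}$.

*Sets touching at least four nodes.* A set with $k$ arcs and $p$ path components touches $k+p$ nodes. Choosing its rows, its columns and a bijection between them shows that there are at most
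$$\frac{N^{k+p}\,k!}{(k-p)!\,p!\,p!}\le\frac{2^kN^{k+p}}{p!}$$
such sets. By Lemma 2 and $p^p\le e^pp!$, they contribute at most $C(C/N)^{k+p}$. The sum over $4\le k+p\le N$ is at most $CN^{-4}$.

Adding the four parts and using (8),
$$\frac{\operatorname{Var}D_A(s)}{D^2}\le C\Bigl(\xi+N^{-2}+\frac\xi{N\varepsilon}+\xi^2\Bigr).$$
This is at most $C\xi$, because $N^{-2}\le\xi\le1$ and $N\varepsilon\ge N^{1-2/m}\ge1$. ∎

**Theorem 2 (Optimal concentration).** *Assume $\ell\le1/3$.*

*(a) Let $A$ have independent Bernoulli entries with mean $P\in\mathcal M_N^0$, where $\rho(P)\ge\ell N$. For $\nu\in(0,1)$, with probability at least $1-\nu$,*
$$|\rho(A)-\rho(P)|/N\le C(\nu N^2)^{-1/m}.$$

*(b) For every large $N$ there is a block model with at most $m+1$ blocks, $\rho(T_W)\ge\ell$ and $\rho(P)\ge\ell N$, such that*
$$\inf_{y\in\mathbb R}\ \mathbb P\bigl(|\rho(A)/N-y|\ge cN^{-2/m}\bigr)\ge\tfrac12-o(1).$$

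*Proof.* (a) Let $\varepsilon=C_1(\nu N^2)^{-1/m}$ with $C_1$ large. We may assume that $\varepsilon$ is below a small constant, since otherwise the claim is trivial. Put $s_k=(1-k\varepsilon)/\rho(P)$ for $k=1,2$.

Replace the entries of $P$ by those of $A$ one at a time. By multilinearity, the determinants at $s_1$ and at $s_2$ form two martingales. By Lemma 4 and Doob's inequality, with probability at least $1-\nu$ both stay between $0.9$ and $1.1$ times their initial values. We work on this event.

The determinant is affine in each entry, so it stays positive when consecutive matrices are joined by segments. Continuation gives $\rho(A)<1/s_1=\rho(P)/(1-\varepsilon)$.

For the lower bound, Lemma 1 gives
$$\log\frac{D_P(s_2)}{D_P(s_1)}=\int_{s_2}^{s_1}\tau_P(s)\frac{ds}s\ge\log2-C\varepsilon\ge0.6.$$
Using Lemma 1 again, now for $A$,
$$\frac13\le0.6-\log\frac{11}9\le\log\frac{D_A(s_2)}{D_A(s_1)}\le\frac{2\varepsilon}{\ell\,(1-s_1\rho(A))}.$$
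Thus $\rho(A)\ge(1-6\varepsilon/\ell)\rho(P)$.

(b) Take consecutive intervals $I_1,\dots,I_m$ of length $\ell$, starting at $0$. Let $W=1$ on every $I_a\times I_a$ and $I_{a+1}\times I_a$. Let $W=\eta:=(\log2)/(\ell N)^2$ on $I_1\times I_m$, and $W=0$ elsewhere. Clearly $\rho(T_W)\ge\ell$.

The blocks contain $n_a=\ell N+O(1)$ nodes. The number $\mu=\rho(P)+1$ is the largest root of $\prod(\mu-n_a)=\eta\prod n_a$. Since $m\ge3$, this gives $\rho(P)\ge\ell N$ for large $N$.

With probability tending to $1/2$, no arc is sampled in $I_1\times I_m$. Then $A$ is block triangular and $\rho(A)=\max n_a-1\le\ell N$.

Otherwise, keep one such arc $(i,j)$, and keep $n=\min n_a$ nodes of each block, including $i$ and $j$. Add loops and put $\gamma=n^{-2/m}$. The resulting matrix has eigenvalue $n(1+\gamma)$, with eigenvector
$$x_k=\frac{1+n\gamma\,1_{\{k=i\}}}{n(1+\gamma)}\ \text{ in block }1,\qquad x_k=\frac{\gamma^{1-a}}n\ \text{ in block }a\ge2.$$
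Hence $\rho(A)\ge n+n^{1-2/m}-1$. For large $N$, the values of $\rho(A)/N$ in the two cases differ by at least $2cN^{-2/m}$, which proves the claim. ∎

## 3. SIS Epidemics

With the scaling of [1], the SIS dynamics on a graph $G$ with adjacency matrix $A$ are
$$\dot x_i=-\bar\delta x_i+\frac{\bar\beta}N(1-x_i)\sum_ja_{ij}x_j.$$
Put $r=\bar\beta/\bar\delta$. The disease-free state is asymptotically stable if $r\rho(A)<N$ and unstable if $r\rho(A)>N$.

In the stable case, add white noise of covariance $\sigma^2I$ to the linearization at zero. The *noise index* is $J_G=\lim_{t\to\infty}\mathbb E\|x(t)\|^2/N$. Its value without links is $J_0=\sigma^2/(2\bar\delta)$. Variation of constants and a change of time give
$$N\Bigl(\frac{J_G}{J_0}-1\Bigr)=2\int_0^\infty e^{-2t}\bigl(\|e^{t(r/N)A}\|_F^2-N\bigr)\,dt, \tag{10}$$
where $\|\cdot\|_F$ is the Frobenius norm.

Suppose that $T_W$ has $M\le N$ nonzero eigenvalues, counted with algebraic multiplicity. Complete them with zeros to a list $\lambda_1,\dots,\lambda_N$. The approximation proposed in [1] is
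$$J_{W,N}=\frac{J_0}N\sum_{i=1}^N\frac1{1-r\lambda_i}.$$
For fixed $\nu\in(0,e^{-1})$, let
$$\phi=\sqrt{\frac{4\log(2N/\nu)}N}+\frac{2\sqrt{L^2-K^2+KN}}N,\qquad \varepsilon_W=1-r\rho(T_W).$$
Proposition 1 and Theorem 1 of [1] concern undirected samples from piecewise Lipschitz graphons. They require $N$ to be large enough, and in particular all intervals to be longer than $2/N$. They state that if $\varepsilon_W>r\phi$, then with probability at least $1-\nu$:

**(I)** the stability condition $r\rho(A)<N$ holds;

**(II)** if $M\le N$, then
$$|J_G-J_{W,N}|\le J_0\,\frac{r\,(2/N)^{1/4}\sqrt\phi}{\varepsilon_W(\varepsilon_W-r\phi)}.$$

In [1], $\rho(T_W)$ is written as the operator norm, which is the same number under symmetry. For directed graphons, keeping the operator norm would exclude a whole range of stable parameters: for example, $\|T_{W^*}\|>1/2$ while $\rho(T_{W^*})=\ell$. We therefore study (I) and (II) with the spectral radius.

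### 3.1 Stability of SIS Epidemics

**Theorem 3 (Optimal stability margin).**

*(a) Let $W$ be a piecewise Lipschitz directed graphon with $\rho(T_W)\ge\ell$. There is $C'=C'(\ell,K,L,\nu)$ such that, with probability at least $1-\nu$,*
$$|\rho(A)/N-\rho(T_W)|\le C'N^{-1/m}.$$
*On this event, $\bar\delta>\bar\beta\,(\rho(T_W)+C'N^{-1/m})$ implies stability.*

*(b) For every large $N$ there is a block model with at most $m+2$ blocks, all longer than $2/N$, such that $\rho(T_W)\ge\ell$ and, with probability one,*
$$\rho(A)/N\ge\rho(T_W)+cN^{-1/m}.$$

*Proof.* (a) We have $|W-W_P|\le2L/N$ outside the diagonal grid cells and the strips of cells containing a breakpoint. Thus $\|W-W_P\|_{L^1}\le(2L+2K+1)/N$. Lemma 3 gives the required bound for $\rho(P)/N$.

For large $N$ it follows that $\rho(P)\ge\ell'N$. Apply Theorem 2(a) with parameter $\ell'$ if $m\ge3$, and with parameter $1/3$ if $m=2$. In both cases the sampling error is $o(N^{-1/m})$. Bounded values of $N$ are absorbed into $C'$.

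(b) Let $d=5/(2N)$ and $b=\ell(1-d)$. Take $I_0=[1-d,1]$ and $I_a=[(a-1)b,ab)$ for $1\le a\le m$. Set $W=1$ on the following sets, and $W=0$ elsewhere:
$$I_a\times I_a\ \ (1\le a\le m),\qquad I_{a+1}\times I_a\ \ (0\le a<m),\qquad I_0\times I_m.$$
The eigenvalue equations on the blocks show that $\rho(T_W)$ is the root $\mu>b$ of $\mu(\mu-b)^m=db^m$. Since $m\ge2$,
$$\rho(T_W)=\ell+(1+o(1))\bigl(\tfrac52\ell^{m-1}/N\bigr)^{1/m}.$$

The sample is deterministic. It has three nodes in $I_0$ and $n_a=\ell N+O(1)$ nodes in $I_a$ for $a\ge1$. Adding loops in $I_1,\dots,I_m$ changes its spectral radius by at most one. After this change, the spectral radius is the largest root of $\mu\prod(\mu-n_a)=3\prod n_a$. Hence
$$\rho(A)/N=\ell+(1+o(1))\bigl(3\ell^{m-1}/N\bigr)^{1/m},$$
and subtraction proves the claim. ∎

**Remark 1 (Other predictions).** The error $N^{-1/m}$ comes from discretization. For $m\ge3$, using $\rho(P)/N$ in place of $\rho(T_W)$ reduces it to $N^{-2/m}$. By Theorem 2(b), no function of $W$ and $N$ does better in the worst case. In particular, for $\ell\le1/5$, no such function predicts $\rho(A)/N$ within $O(\phi)$ with probability $1-\nu$ uniformly over the class.

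### 3.2 Sensitivity to Noise

Define
$$\kappa=\binom{2m-2}{m-1}\frac1{4^{m-1}(1-\theta)^2}.$$

**Theorem 4 (Worst-case noise index).**

*(a) Let $A\in\mathcal M_N$, $\lambda\ge\max(\rho(A),\ell N)$ and $\varepsilon=1-r\lambda/N>0$. Then*
$$0\le\frac{J_G}{J_0}-1\le\frac{(1-\varepsilon)(\kappa+C\varepsilon)}{N\varepsilon^{2m-1}}.$$

*(b) The graph sampled from $W^*$ has $\rho(A)\le\ell N$. If $\varepsilon=1-r\ell\to0$ and $N\varepsilon\to\infty$, then*
$$\frac{J_G}{J_0}-1=\frac{\kappa+o(1)}{N\varepsilon^{2m-1}}.$$

*Proof.* Let $c_k$ be the coefficient of $z^k$ in $(1-z)^{-m}(1-\theta z)^{-1}$. Then
$$c_k=\sum_{j=0}^k\theta^j\binom{k-j+m-1}{m-1}\le\frac1{1-\theta}\binom{k+m-1}{m-1}, \tag{11}$$
and the ratio of the two sides tends to one as $k\to\infty$. By Vandermonde's identity,
$$\frac1{1-\theta}\sum_{k\ge0}\binom{k+m}{m-1}\frac{u^k}{k!}=e^uf(u),$$
where $f$ is a polynomial with nonnegative coefficients and leading term $u^{m-1}/((m-1)!\,(1-\theta))$.

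(a) By homogeneity and monotonicity, $h_k(N,\lambda)\le\lambda^kc_k$. Put $u=(1-\varepsilon)t$ and $Z=e^{uA/\lambda}-I\ge0$. Theorem 1 and (11) give
$$\max_{i,j}Z_{ij}\le\lambda^{-1}e^uf(u),\qquad \sum_{i,j}Z_{ij}\le\lambda e^uf(u).$$
Therefore
$$0\le\|I+Z\|_F^2-N=2\operatorname{tr}Z+\|Z\|_F^2\le2\ell^{-1}e^uf(u)+e^{2u}f(u)^2.$$
Since $u\le t$, expression (10) is at most
$$C+2\int_0^\infty e^{-2\varepsilon t}f(t)^2\,dt\le(\kappa+C\varepsilon)\,\varepsilon^{1-2m}.$$

For $\varepsilon\le1/2$, the factor $1-\varepsilon$ is obtained by increasing $C$. For $\varepsilon>1/2$, note that (10) is a power series in $1-\varepsilon$ with nonnegative coefficients and no constant term. It is thus at most $2(1-\varepsilon)$ times its value at $\varepsilon=1/2$, which suffices.

(b) We have $A=S-I$, where $S$ is a block lower triangular matrix of ones. Each block size differs by at most one from $N$ times the length of its interval. Thus $\rho(A)\le\ell N$, and (a) gives the upper bound.

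Let $i$ be in the last block and $j$ in the first. Row $i$ and column $j$ of $S$ consist of ones, so $(S^k)_{ij}=\mathbf 1^TS^{k-2}\mathbf 1$ for $k\ge2$. By (4),
$$(S^k)_{ij}\ge c_{k-1}\bigl((1-C/N)\ell N\bigr)^{k-1}\qquad(k\ge1).$$
With $u=(1-C/N)(1-\varepsilon)t$, it follows that
$$\bigl(e^{t(r/N)A}\bigr)_{ij}\ge\frac{e^{-rt/N}}{\ell N}\sum_{k\ge1}c_{k-1}\frac{u^k}{k!}.$$
By the asymptotic equality in (11), the sum is $(1+o(1))e^uf(u)$ as $u\to\infty$.

There are $(1+o(1))(\ell N)^2$ such pairs $(i,j)$, and all diagonal entries of the exponential are at least one. Hence (10) is at least
$$(2-o(1))\int_0^\infty e^{-2(\varepsilon+C/N)t}f(t)^2\,dt=(\kappa-o(1))\,\varepsilon^{1-2m}.$$
Here we used that bounded values of $t$ contribute negligibly as $\varepsilon\to0$, and that $N\varepsilon\to\infty$. ∎

The spectral approximation cannot reproduce this growth. We have $\sum|\lambda_i|^2\le\|W\|_{L^2}^2\le1$ and $|1-r\lambda_i|\ge\varepsilon_W$. Expanding each term to first order therefore gives
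$$N\Bigl|\frac{J_{W,N}}{J_0}-1\Bigr|=\Bigl|\sum_ir\lambda_i+\sum_i\frac{r^2\lambda_i^2}{1-r\lambda_i}\Bigr|\le r\sqrt M+\frac{r^2}{\varepsilon_W}. \tag{12}$$

**Theorem 5 (Range of validity of the graphon approximation).**

*(a) If $\ell>1/3$ and $N\ge N_0(\ell,K,L,\nu)$, then (I) and (II) hold with probability at least $1-\nu$ for every piecewise Lipschitz directed graphon with $\rho(T_W)\ge\ell$ and every $r$ with $\varepsilon_W>r\phi$.*

*(b) For every large $N$, each of (I) and (II) fails with probability one for some block model with $\rho(T_W)\ge1/3$ and some $r$ with $\varepsilon_W>r\phi$. The models have at most four blocks, all longer than $2/N$.*

*Proof.* (a) Here $m=2$ and $r<3$. From $\varepsilon_W>r\phi$ and $\varepsilon_W\ge1-r$ we get $\varepsilon_W\ge\phi/(1+\phi)$. Since $\sqrt N\phi\to\infty$, this implies $\varepsilon_W\ge N^{-1/2}$ for large $N$.

On the event of Theorem 3(a), the number $\lambda=N\rho(T_W)+C'\sqrt N$ is at least $\rho(A)$. For large $N$,
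$$1-r\lambda/N\ge\varepsilon_W-r\phi/2\ge\varepsilon_W/2.$$
This proves (I). Theorem 4(a), with $r\lambda/N\le2r$, and (12) give
$$\frac{|J_G-J_{W,N}|}{J_0}\le\frac{Cr}{N\varepsilon_W^3}+\frac r{\sqrt N}+\frac{r^2}{N\varepsilon_W}\le\frac{Cr}{\sqrt N\,\varepsilon_W^2}.$$
The bound in (II), divided by $J_0$, is at least $r(\log N)^{1/4}/(\sqrt N\varepsilon_W^2)$. So (II) holds for large $N$.

(b) Take $\ell=1/3$. In the example of Theorem 3(b), choose $1/r=\rho(T_W)+2\phi$. Then $\varepsilon_W=2r\phi$, but $r\rho(A)>N$ for large $N$, because $\phi=o(N^{-1/3})$. Thus (I) fails.

For (II), take the three-block chain $W^*$ and $\varepsilon_W=N^{-2/9}$. Theorem 4(b) and (12) give
$$|J_G-J_{W,N}|=\bigl(\tfrac38+o(1)\bigr)J_0N^{1/9}.$$
This diverges, while the bound in (II) is $O\bigl(J_0N^{-1/18}(\log N)^{1/4}\bigr)$ and tends to zero. ∎

## 4. Numerical Example

Consider three cliques of $n$ nodes, where each node can also infect all nodes in the later cliques. Let $N=3n$, $\beta=\bar\beta/N$, $a=\beta n/(\bar\delta+\beta)$ and $\varepsilon=1-a>0$.

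On vectors that are constant on each clique, $A+I$ acts as $n$ times the $3\times3$ lower triangular matrix of ones. It vanishes on their orthogonal complement. Direct integration gives
$$J_G=\frac{\sigma^2}{2N(\bar\delta+\beta)}\left[N-3+\frac3\varepsilon+\frac{3a^2}{2\varepsilon^3}+\frac{3a^3}{4\varepsilon^4}+\frac{3a^4}{8\varepsilon^5}\right].$$
Three disjoint cliques have exactly the same adjacency eigenvalues, but their index contains only the terms $N-3+3/\varepsilon$. For $N=999$, the ratio of the two indices is as follows.

| $\varepsilon$ | 0.5 | 0.2 | 0.1 | 0.05 |
|---|---|---|---|---|
| chain / disjoint cliques | 1.005 | 1.83 | 31.5 | 1034 |

At about 10% below the threshold, the eigenvalue formula underestimates the index by a factor above thirty, even when the exact spectrum is known.

## 5. Conclusion

On dense directed networks, the worst-case accuracy of graphon-based SIS analysis is determined by $m=\lfloor1/\ell\rfloor$. The bounds of [1] extend uniformly when $\ell>1/3$. They fail once three near-critical communities can be placed in sequence. In that range, the optimal stability margin has order $N^{-1/m}$, the normalized spectral radius can be predicted only to order $N^{-2/m}$, and the network's contribution to the noise index can reach order $\varepsilon^{1-2m}/N$.

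Two questions remain open here. We have not determined the optimal concentration rate in Theorem 2 when $\ell>1/3$. We have also shown that chains maximize the noise index only asymptotically near the threshold, and the exact maximizers at a fixed distance from it remain to be found.
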